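\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage[margin=0.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \par\medskip}

\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\winit}{w_{\text{init}}}
\newcommand{\wfin}{w_{\text{fin}}}
\newcommand{\wl}{\underline{w}}
\newcommand{\Pd}{\Pi_{\downarrow}}
\newcommand{\Pu}{\Pi_{\uparrow}}

\title{Rigidity of hidden convexity in speed planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle covers a given road and minimizes a weighted sum of travel time and energy.
Ardizzoni, Consolini, Laurini and Locatelli showed that, with a maximum power constraint and a bound on the slopes, this non-convex problem is equivalent to a convex one.
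We determine all the traction curves for which this happens.
Consider all drag coefficients and all roads on which the vehicle can hold a given crawl speed.
If the maximum force at every speed $v$ above the crawl speed has the form $A+P/v$, then each instance has exactly one local minimizer, which solves a convex problem.
For every other nonincreasing Lipschitz curve, a hill with two slopes can produce several optimal profiles, local minimizers that are not global, and a non-convex energy--time curve.
If the curve is also piecewise rational, minimizing energy under a deadline is NP-hard.
The negative results apply to the usual vehicle with a force limit and a power limit, even on roads where it can start from rest at every point.
In particular, the classical optimal train control problem can have more than one solution.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper asks which engines make the planning of the speed of a vehicle along a road of length $S$ a convex problem in disguise.
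We take the continuous model of~\cite{hidden} and let the bound on the traction force be a general function of the speed.
All forces are per unit mass. The notation is as follows:
\begin{itemize}
\item $w(s)\geq 0$ is the kinetic energy at position $s$, and we also refer to it as the speed. As in~\cite{hidden}, constants are normalized so that the time spent per unit length is $\tau(w)=1/\sqrt{w}$;
\item $\gamma>0$ is the drag coefficient, and the piecewise continuous function $r(s)$ is the resistance due to slope and rolling;
\item $B>0$ is the maximum braking force, and $\eta\in[0,1]$ is the recovered fraction of the braking energy;
\item the \emph{traction curve} $\varphi:[0,\infty)\to(0,\infty)$, which is Lipschitz and nonincreasing, gives the maximum traction force. We set $a(w)=\varphi(w)-\gamma w$.
\end{itemize}
A Lipschitz profile $w$ requires the force $f=f[w]=w'+\gamma w+r$.
The feasible region $X$ consists of the profiles such that
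\[
-B\leq f\leq \varphi(w)\ \text{ a.e.},\qquad \wmin\leq w\leq \wmax,\qquad w(0)=\winit,\quad w(S)=\wfin,
\]
where $0\leq\wmin(s)\leq\wmax(s)\leq\infty$. Travel time and energy are
\[
T(w)=\int_0^S\tau(w)\,ds,\qquad E(w)=\int_0^S\max\{\eta f,f\}\,ds.
\]
We consider the weighted problem, with $\lambda\geq0$,
\begin{equation}
\label{eq:prob}
\min_{w\in X}J(w),\qquad J=T+\lambda E,
\end{equation}
and the problem with a deadline,
\begin{equation}
\label{eq:deadline}
E^\star(\bar T)=\min\{E(w)\ :\ w\in X,\ T(w)\leq\bar T\}.
\end{equation}
Local minimizers have finite cost and refer to the uniform norm.
We limit the steepness of the road by means of a \emph{crawl speed} $\wl>0$.
\begin{assumption}
\label{ass:crawl}
The traction force suffices to hold the speed $\wl$ everywhere, that is, $r(s)\leq a(\wl)$ for all $s$.
\end{assumption}
Once $\varphi$, $B$ and $\wl$ are fixed, an \emph{admissible instance} is any choice of the remaining data, including $\gamma$, that satisfies Assumption~\ref{ass:crawl} and has a feasible profile with finite travel time.

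The vehicle of~\cite{hidden}, which we call \emph{standard}, has $\varphi(w)=\min\{g\mu,P_{\max}/(M\sqrt w)\}$, where $g\mu$ is the adhesion limit and $P_{\max}/M$ the maximum power per unit mass. The two branches meet at the critical speed $\bar w$.
For a discretization of~\eqref{eq:prob}, it is proved in~\cite{hidden} that a convex relaxation becomes exact after bound tightening.
As the step tends to zero, the hypothesis on the slopes used there becomes Assumption~\ref{ass:crawl} with $\wl=\bar w$, imposed where $\wmax>\bar w$.
The relaxation rests on a coincidence. The same function $\tau$ describes both the travel time and the power limit, so a single variable $t\geq\tau(w)$ can stand for both.
Is this coincidence only convenient for the proof, or is it the cause of hidden convexity?

We show that it is the cause. Our negative results concern the non-convex problem itself, so they do not depend on the choice of a relaxation.
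\begin{itemize}
\item Every admissible instance has a unique optimal profile if and only if there are constants $A,P\geq 0$ with
\begin{equation}
\label{eq:affine}
\varphi(w)=A+P\tau(w)\qquad\text{for all } w\geq\wl.
\end{equation}
The same condition characterizes the absence of non-global local minimizers, and the convexity of $E^\star$ (Theorem~\ref{thm:main}). When it holds, problem~\eqref{eq:prob} has a convex reformulation, whatever the shape of $\varphi$ below $\wl$.
\item If~\eqref{eq:affine} fails and $\varphi$ is piecewise rational, then problem~\eqref{eq:deadline} is NP-hard for a fixed vehicle (Theorem~\ref{thm:hard}).
\item For the standard vehicle, \eqref{eq:affine} means $\wl\geq\bar w$. If $\gamma\bar w\leq g\mu/20$, all the negative results hold on roads with $0\leq r<g\mu$ (Proposition~\ref{prop:standard}).
\end{itemize}

\subsection{Literature Review}
\subsubsection{Convex formulations}
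The squared speed is a standard variable in convex formulations of minimum-time problems~\cite{verscheure}, whose lattice structure is studied in~\cite{lattice}.
For the standard vehicle, exactness of the relaxation is proved in~\cite{free} with a free final speed and in~\cite{hidden} with a fixed one.
We understand that a later version of~\cite{hidden} also treats a relaxation that retains only the tightened bounds.
Exactness results for related vehicle and train models, each under its own hypotheses, are given in~\cite{heuts,lu,moehle}.
These works give sufficient conditions. We know of no earlier characterization of the traction curves for which the problem behaves like a convex one.

Our positive result takes the variable $t$, the lattice and the tightened bounds from~\cite{hidden}.
The idea of excluding local minimizers by a continuous, cost-decreasing return from the relaxed region to the feasible one is in the spirit of~\cite{zhoulow}.

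\subsubsection{Optimal train control}
Problem~\eqref{eq:deadline} with $\winit=\wfin=0$ is the classical train control problem, usually treated with the maximum principle~\cite{khmelnitsky}.
Howlett, Pudney and Vu~\cite{local} reduce the passage of a steep section to the minimization of a local functional over one switching point. Lemma~\ref{lem:dom} below is a global version of that principle, proved by comparison.
Uniqueness of the optimal strategy is studied in~\cite{unique}. It is stated in~\cite{key} for a model with general nonincreasing traction bounds, and such models remain in use~\cite{fleet}.
Propositions~\ref{prop:rest}, \ref{prop:general} and~\ref{prop:standard} show that uniqueness in this generality needs a further hypothesis, even for smooth traction curves. We make no claim about individual steps of the argument in~\cite{key}.

NP-hardness is known when the train also chooses its route~\cite{fu}, whereas our problem has no discrete decision.
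Our reduction follows the usual pattern for separable non-convex problems~\cite{sahni}. The new part is the realization of that pattern by a fixed vehicle on a hilly road.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} rewrites the cost and defines two bound tightening operators.
Section~\ref{sec:convex} gives the convex reformulation under~\eqref{eq:affine}.
Section~\ref{sec:hill} derives a test for non-uniqueness on a hill with two slopes.
Section~\ref{sec:rigid} applies the test to all the remaining traction curves and to the standard vehicle.
Section~\ref{sec:hard} proves NP-hardness, and Section~\ref{sec:concl} discusses the limits of the results.

\section{Reduced cost and bound tightening}
\label{sec:prelim}
Let $\kappa=\lambda\gamma$ and $f^-=\max\{-f,0\}$.
We have $\max\{\eta f,f\}=f+(1-\eta)f^-$ and $\int f=\wfin-\winit+\int r+\gamma\int w$.
Hence, on functions with the prescribed boundary values, $J$ differs by an explicit constant from the \emph{reduced cost}
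\[
I(w)=\int\left(\psi(w)+\lambda(1-\eta)f^-\right)ds,\qquad \psi(w)=\tau(w)+\kappa w-\tfrac32\tau(w_c).
\]
Here $w_c=(2\kappa)^{-2/3}$ is the \emph{cruise speed}, with $w_c=\infty$ if $\lambda=0$.
The function $\psi$ vanishes at $w_c$. It is strictly decreasing below $w_c$ and strictly increasing above it.

Extend $\varphi$ by $\varphi(0)$ to negative arguments.
We call a Lipschitz function $\omega$ \emph{drivable} if $\omega'\leq a(\omega)-r$ a.e., and we say that it is at \emph{full traction} where equality holds.
Let $\Phi_{s,\sigma}$ be the flow of the full traction equation from position $\sigma$ to position $s$. It is an increasing bijection of $\mathbb R$.
By the comparison principle, $\omega$ is drivable if and only if $s\mapsto\Phi_{0,s}(\omega(s))$ is nonincreasing. We set
\[
(\Pd\omega)(s)=\min_{0\leq\sigma\leq s}\Phi_{s,\sigma}(\omega(\sigma)),\qquad
(\Pu\omega)(s)=\max_{s\leq\sigma\leq S}\Phi_{s,\sigma}(\omega(\sigma)).
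\]
These are continuous counterparts of the operators $B_2$ and $B_1$ of~\cite{hidden}.

\begin{lemma}
\label{lem:pass}
$\Pd\omega$ is the greatest drivable function below $\omega$, and $\Pu\omega$ is the least drivable function above $\omega$.
Each is at full traction where it differs from $\omega$, and each depends continuously on $\omega$ in the uniform norm.
\end{lemma}
\begin{proof}
In the coordinate $\Phi_{0,s}(\omega(s))$, the two operators are the running minimum from the left and the running maximum from the right.
These give the greatest nonincreasing minorant and the least nonincreasing majorant. They preserve the Lipschitz property, are continuous in the uniform norm, and are locally constant where they differ from the original function.
\end{proof}

\begin{lemma}
\label{lem:lattice}
For an admissible instance, $X$ is compact and has a least element $y$ and a greatest element $z$. Moreover, $T$ and $E$ are lower semicontinuous on $X$, so~\eqref{eq:prob} has a solution.
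\end{lemma}
\begin{proof}
Feasible profiles are uniformly bounded and uniformly Lipschitz.
The traction constraint is a monotonicity condition. So is the braking constraint, which says that $e^{\gamma s}w(s)+\int_0^se^{\gamma\sigma}(r+B)\,d\sigma$ is nondecreasing.
Thus $X$ is closed under uniform limits and under pointwise minimum and maximum.
The minimizer and the maximizer of $\int w$ over $X$ are then $y$ and $z$.
Semicontinuity follows from Fatou's lemma for $T$, and from convexity and weak convergence of the derivatives for $E$.
\end{proof}

\section{Exact convex reformulation for constant power}
\label{sec:convex}
In this section we consider an admissible instance that satisfies the following assumption.
\begin{assumption}
\label{ass:good}
Either condition~\eqref{eq:affine} holds, or $w_c\leq\wl$.
\end{assumption}
Set $m=\min\{\wl,w_c\}$. Let $\Omega=\{s: z(s)>\wl\}$ if $w_c>\wl$, and $\Omega=\emptyset$ otherwise.
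Let $Y$ be the set of Lipschitz functions with $y\leq w\leq z$ and $f\geq-B$.
Let $X'$ be the set of pairs $(w,t)$, with $w\in Y$ and $t$ integrable, such that
\[
t\geq\tau(w)\ \text{ a.e. on }[0,S],\qquad f\leq A+Pt\ \text{ a.e. on }\Omega.
\]
We compare~\eqref{eq:prob} with the convex problem
\begin{equation}
\label{eq:convex}
\min_{(w,t)\in X'}R(w,t),\qquad R(w,t)=\int_0^St\,ds+\lambda E(w).
\end{equation}
This need not be a relaxation of~\eqref{eq:prob}, because $\varphi$ may exceed $A+P\tau$ at low speeds.
For $w\in Y$ we define
\[
\Pi w=\Pd\max\{w,m\}+\Pu\min\{w,m\}-m.
\]

\begin{lemma}
\label{lem:retract}
The map $\Pi$ is continuous from $Y$ to $X$ and is the identity on $X$. Moreover:
\begin{itemize}
\item[(i)] if $\Pi w\geq w$, then $J(\Pi w)\leq J(w)$;
\item[(ii)] if $(w,t)\in X'$, then $J(\Pi w)\leq R(w,t)$, with strict inequality unless $t=\tau(w)$ a.e.
\end{itemize}
\end{lemma}
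\begin{proof}
By Assumption~\ref{ass:crawl}, the constant $m$ is drivable. Hence so are $\max\{y,m\}$ and $\min\{z,m\}$, and Lemma~\ref{lem:pass} gives
\[
\begin{array}{ll}
\max\{y,m\}\leq\Pi w=\Pd\max\{w,m\}\leq w &\text{where } w\geq m,\\[4pt]
w\leq\Pi w=\Pu\min\{w,m\}\leq\min\{z,m\} &\text{where } w\leq m.
\end{array}
\]
Two Lipschitz functions have the same derivative a.e.\ on the set where they agree. Therefore $\Pi w$ is drivable, and $f[\Pi w]=f[w]$ a.e.\ on $\{\Pi w=w\}$.
Elsewhere $f[\Pi w]=\varphi(\Pi w)>0$. It follows that $\Pi w\in X$ and $f[\Pi w]^-\leq f[w]^-$.
Continuity of $\Pi$ and the identity on $X$ follow from Lemma~\ref{lem:pass}.
Where $\Pi w>w$ we have $\Pi w\leq m\leq w_c$, so $\psi(\Pi w)\leq\psi(w)$. This proves (i).

For (ii), the reduced cost gives
\begin{equation}
\label{eq:gain}
R(w,t)-J(\Pi w)\geq\int_0^S\left(t-\tau(\Pi w)+\kappa(w-\Pi w)\right)ds.
\end{equation}
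The integrand is at least $t-\tau(w)$ wherever $\psi(\Pi w)\leq\psi(w)$. This covers every point, except those of $\{\Pi w<w\}$ in the case $m=\wl<w_c$.
Let $(s_1,s_2)$ be a component of that set. There $\wl\leq\Pi w<w\leq z$, so the component is contained in $\Omega$. Since $\Pi w=w$ at its endpoints,
\[
\int_{s_1}^{s_2}(A+P\tau(\Pi w))=\int_{s_1}^{s_2}f[\Pi w]
=\int_{s_1}^{s_2}f[w]-\gamma\int_{s_1}^{s_2}(w-\Pi w)<\int_{s_1}^{s_2}(A+Pt).
\]
Thus $P>0$, and the component contributes a strictly positive amount to~\eqref{eq:gain}.
\end{proof}

The next lemma explains why the low speed part of $\varphi$ matters only through $y$ and $z$.
\begin{lemma}
\label{lem:low}
If $w$ is a local minimizer of~\eqref{eq:prob}, then $f\leq0$ a.e.\ on $\{w<\min\{m,z\}\}$.
\end{lemma}
\begin{proof}
Otherwise there are $\varepsilon>0$ and $s_1<s_2<s_3$ such that $[s_1,s_3]$ lies in this open set and $Z=\{s\in[s_2,s_3]:f(s)>\varepsilon\}$ has positive measure.
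Solve
\[
\delta'+\gamma\delta=\mathbf 1_{[s_1,s_2]}-k\mathbf 1_Z,\qquad\delta(s_1)=0,
\]
with $k>0$ chosen so that $\delta(s_3)=0$. Then $\delta$ is nonnegative, nonzero and supported in $[s_1,s_3]$.
For small $\theta>0$, the function $w+\theta\delta$ belongs to $Y$, stays below $m$ on $[s_1,s_3]$, and has no larger $f^-$ than $w$. Hence $J(w+\theta\delta)<J(w)$.
Since $\max\{w+\theta\delta,m\}=\max\{w,m\}$ is drivable, Lemma~\ref{lem:retract}(i) applies.
The feasible profiles $\Pi(w+\theta\delta)$ thus cost less than $w$ and converge to it as $\theta\to0$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:convex}
Under Assumption~\ref{ass:good}, problem~\eqref{eq:prob} has exactly one local minimizer $w$, and $(w,\tau(w))$ is the unique solution of~\eqref{eq:convex}.
\end{proposition}
\begin{proof}
Let $w$ be any local minimizer. On $\Omega$ we have $f\leq A+P\tau(w)$, by~\eqref{eq:affine} where $w\geq\wl$ and by Lemma~\ref{lem:low} elsewhere. So $(w,\tau(w))\in X'$.

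Suppose that $(\tilde w,\tilde t)\in X'$ has $\tilde w\neq w$ and $R(\tilde w,\tilde t)\leq J(w)$. For $0<\theta<1$, let
$(w_\theta,t_\theta)=(1-\theta)(w,\tau(w))+\theta(\tilde w,\tilde t)$.
Strict convexity of $\tau$ gives $t_\theta>\tau(w_\theta)$ on a set of positive measure.
By Lemma~\ref{lem:retract}(ii), $J(\Pi w_\theta)<R(w_\theta,t_\theta)\leq J(w)$.
This is impossible, because $\Pi w_\theta\to w$ as $\theta\to0$.
Hence $(w,\tau(w))$ is the only solution of~\eqref{eq:convex}, which determines $w$.
\end{proof}

\begin{proposition}
\label{prop:pareto}
If~\eqref{eq:affine} holds, then $E^\star$ is convex for every admissible instance.
\end{proposition}
\begin{proof}
Let $w^\lambda$ solve~\eqref{eq:prob}. We first show that $T(w^\lambda)$ is continuous in $\lambda\geq0$.
Let $\lambda_k\to\lambda$, and pass to a subsequence along which $w^{\lambda_k}$, its time and its energy converge to $w$, $T'$ and $E'$. By semicontinuity and optimality,
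\[
T(w)\leq T',\qquad E(w)\leq E',\qquad T'+\lambda E'\leq T(w^\lambda)+\lambda E(w^\lambda).
\]
Uniqueness forces $w=w^\lambda$ and $T'=T(w^\lambda)$.

Let $T_\infty=\sup_\lambda T(w^\lambda)$. Each $\bar T\in(T(w^0),T_\infty)$ equals $T(w^\lambda)$ for some $\lambda>0$. Then $w^\lambda$ solves~\eqref{eq:deadline}, and $E^\star$ has a supporting line of slope $-1/\lambda$ at $\bar T$.
If $T_\infty<\infty$, a limit point of $w^\lambda$ as $\lambda\to\infty$ has time at most $T_\infty$ and minimizes $E$ among the profiles with finite time. So $E^\star$ has a horizontal supporting line at each $\bar T\geq T_\infty$.
A nonincreasing function on $[T(w^0),\infty)$ with a supporting line at every interior point is convex.
\end{proof}

\section{A hill with two slopes}
\label{sec:hill}
From now on $\varphi$ is arbitrary and $\lambda>0$. A \emph{hill} is specified by $\gamma$, $\lambda$, three distinct speeds with $0<w_1,w_2<w_c<w_0$, the resistances $r_i=a(w_i)$, and a length
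\begin{equation}
\label{eq:L2}
L_2>\int_{w_c}^{w_0}\frac{dw}{r_2-a(w)}.
\end{equation}
Thus $w_i$ is the equilibrium speed at full traction against $r_i$. We require that either $r_0\geq0$, or $r_0>-B$ and $\eta=1$.

Given $L\geq0$ and $U\in(w_c,w_0)$, we build a road with four sections and put the origin at the foot of the first slope:
\begin{itemize}
\item an approach with resistance $r_0$ and length $L_0=\int_{w_c}^Udw/(a(w)-r_0)$;
\item a first slope $[0,L]$ with resistance $r_1$;
\item a second slope $[L,L+L_2]$ with resistance $r_2$;
\item an exit with resistance $r_0$ and a fixed length $L_3\geq\int_0^{w_c}dw/(a(w)-r_0)$.
\end{itemize}
There are no speed limits, and $\winit=\wfin=w_c$. Every feasible profile therefore has $w(0)\leq U$. Assumption~\ref{ass:crawl} holds if $w_1,w_2\geq\wl$.

For $p\in[w_c,U]$, let $G_p$ be the full traction solution with $G_p(0)=p$.
On the slopes it stays above $\min\{w_1,w_2\}$ and can cross $w_c$ only downwards, and~\eqref{eq:L2} gives $G_p(L+L_2)<w_c$.
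Define $\hat w_p$ as $\max\{G_p,w_c\}$ on the approach, $G_p$ on the slopes, and $\min\{G_p,w_c\}$ on the exit.
This profile is feasible and nondecreasing in $p$. By the requirement on $r_0$, its reduced cost is
\[
C(L,p)=\int\psi(\hat w_p)\,ds,
\]
which is continuous in $(L,p)$. We call $u=G_p(L)$ its \emph{junction speed}.

\begin{lemma}
\label{lem:dom}
Let $w\geq0$ be drivable on this road, with arbitrary boundary values.
If $w(0)\leq U$, there is $p\in[w_c,\max\{w_c,w(0)\}]$ such that $\hat w_p(s)$ lies between $w_c$ and $w(s)$ for every $s$. In particular $I(w)\geq C(L,p)$, with equality only if $w=\hat w_p$.
If $w(0)\geq U$, then $I(w)\geq\int_{w_c}^U\psi/(a-r_0)\,dw$.
\end{lemma}
\begin{proof}
If $w(0)\leq w_c$, take $p=w_c$. Then $\hat w_p=w_c$ for $s\leq0$, and $w\leq G_p$ for $s\geq0$.
If $w_c<w(0)\leq U$, then $w(x)=w_c$ for some $x\in(0,L+L_2)$. Let $G_p$ be the full traction solution through $(x,w_c)$. By comparison, $w\geq G_p$ before $x$ and $w\leq G_p$ after $x$.
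Since $\hat w_p=\max\{G_p,w_c\}$ before $x$ and $\hat w_p=\min\{G_p,w_c\}$ after $x$, the first claim follows.
If $w(0)\geq U$, then $w\geq G_U\geq w_c$ on the approach, which gives the last claim.
\end{proof}

Next we differentiate $C$. For a junction speed $u<w_c$, let $V(u)$ be the reduced cost incurred after the junction.
If $u\neq w_2$, the speed $e=e(u)$ at the summit and the cost $V$ are given by
\begin{equation}
\label{eq:V}
\int_e^u\frac{dw}{r_2-a}=L_2,\qquad V(u)=\int_e^u\frac{\psi\,dw}{r_2-a}+\int_e^{w_c}\frac{\psi\,dw}{a-r_0}.
\end{equation}
For $p\in[w_c,w_0)$ and $u\in[w_1,w_c)\setminus\{w_2\}$, set
\[
D(p)=\psi(p)\frac{r_1-r_0}{a(p)-r_0},\qquad Q(u)=\psi(u)-(r_1-a(u))V'(u).
\]
The function $D$ is an increasing bijection onto $[0,\infty)$. Since $V$ is decreasing, $Q\geq\psi>0$.
From~\eqref{eq:V} we get $e'(u)=(r_2-a(e))/(r_2-a(u))$, and then
\begin{equation}
\label{eq:Q}
Q(u)=\psi(u)+\left(H(u)-\psi(u)\right)\frac{r_1-a(u)}{r_2-a(u)},\qquad H(u)=\psi(e)\frac{r_2-r_0}{a(e)-r_0}.
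\end{equation}
Finally, for $u>w_1$, let
\[
\Lambda(u)=\int_u^{D^{-1}(Q(u))}\frac{dw}{r_1-a(w)}.
\]

\begin{lemma}
\label{lem:der}
Fix $L$ and parametrize the profiles $\hat w_p$ by their junction speed $u$. If $u<w_c$ and $u\neq w_2$, then
\[
\frac{\partial C}{\partial u}=\frac{D(p)-Q(u)}{r_1-a(u)},
\]
and this derivative has the sign of $L-\Lambda(u)$.
\end{lemma}
\begin{proof}
We have
\begin{equation}
\label{eq:C}
L=\int_u^p\frac{dw}{r_1-a},\qquad C=\int_{w_c}^p\frac{\psi\,dw}{a-r_0}+\int_u^p\frac{\psi\,dw}{r_1-a}+V(u).
\end{equation}
The first identity gives $\partial p/\partial u=(r_1-a(p))/(r_1-a(u))$, and differentiating the second gives the formula.
Moreover, $D(p)-Q(u)$, $p-D^{-1}(Q(u))$ and $L-\Lambda(u)$ have the same sign.
\end{proof}

So $\Lambda(u)$ is the only length of the first slope for which the junction speed $u$ is stationary.
One expects a longer slope to end at a lower speed. We call the hill \emph{folded} if this fails, that is, if
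\begin{equation}
\label{eq:fold}
\Lambda(u_1)<\Lambda(u_2)\quad\text{for some } u_1<u_2 \text{ in }(w_1,w_c)\setminus\{w_2\}.
\end{equation}

\begin{proposition}
\label{prop:fold}
For a folded hill there are $U$ and $L^\star$ such that:
\begin{itemize}
\item[(i)] for $L=L^\star$, problem~\eqref{eq:prob} has two solutions with different travel times, and they minimize $I$ among all nonnegative drivable functions, regardless of boundary values;
\item[(ii)] for $L=L^\star$, the function $E^\star$ is not convex;
\item[(iii)] for some $L$ near $L^\star$, problem~\eqref{eq:prob} has a local minimizer that is not global.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $\bar L>\int_{u_1}^{w_0}dw/(r_1-a)$, so that $\bar L>\Lambda(u_2)$. All junction speeds are below $u_1$ when $L=\bar L$, and above $u_2$ when $L=0$.
Since $a$ is Lipschitz, $\int_{w_c}^U\psi/(a-r_0)\,dw$ diverges as $U\uparrow w_0$. Choose $U$ so that it exceeds $C(L,w_c)$ for all $L\leq\bar L$.
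By Lemma~\ref{lem:dom}, for these $L$ the minimizers of $I$, with or without boundary conditions, are the $\hat w_p$ for which $p$ minimizes $C(L,\cdot)$. Moreover, $p=U$ is not a minimizer.

If a minimizer has junction speed $u_i$, then $p\neq w_c$, because $D(w_c)=0<Q(u_i)$ makes the derivative negative there. Hence $p$ is interior and $L=\Lambda(u_i)$.

Pick $L^\circ\in(\Lambda(u_1),\Lambda(u_2))$ and a minimizer for $L^\circ$, with junction speed $u^\circ$.
If $u^\circ>u_1$, set $b=u_1$ and $\mathcal L=[L^\circ,\bar L]$. Otherwise set $b=u_2$ and $\mathcal L=[0,L^\circ]$.
In both cases no minimizer for $L\in\mathcal L$ has junction speed $b$.
Let $\mathcal A$ be the set of $L\in\mathcal L$ having a minimizer with junction speed on the same side of $b$ as $u^\circ$, and let $\mathcal A'$ be the analogous set for the other side.
These sets are closed and cover $\mathcal L$. The set $\mathcal A$ contains $L^\circ$ but not the other endpoint of $\mathcal L$.
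It therefore has a relative boundary point $L^\star$, which lies in $\mathcal A\cap\mathcal A'$. Since $T(\hat w_p)$ is strictly decreasing in $p$, this proves (i).

For (ii), let $J^\star$ be the optimal value, and let $\bar T$ be the time of the profile $\hat w_p$ with junction speed $b$. It lies strictly between the times of two minimizers, and no minimizer has time $\bar T$.
If $E^\star$ were convex, we would have $E^\star(\bar T)\leq(J^\star-\bar T)/\lambda$. A profile attaining $E^\star(\bar T)$ would then minimize $J$ and have time exactly $\bar T$, a contradiction.

For (iii), let $L\to L^\star$ within $\mathcal L\setminus\mathcal A$. Let $p_L$ minimize $C(L,\cdot)$ among the $p$ whose junction speed is $b$ or lies on the side of $u^\circ$.
For $L$ near $L^\star$, this set contains a fixed minimizer of $C(L^\star,\cdot)$. So all limit points of $p_L$ minimize $C(L^\star,\cdot)$, and they do not have junction speed $b$.
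Hence, for $L$ close to $L^\star$, $p_L$ is a local minimizer of $C(L,\cdot)$. It is not global because $L\notin\mathcal A$.
For a feasible $w$, the value $p$ given by Lemma~\ref{lem:dom} satisfies $p\leq\max\{w_c,w(0)\}$ and $G_p(L+L_2)\geq w(L+L_2)$.
Thus $p\to p_L$ as $w\to\hat w_{p_L}$, and $I(w)\geq C(L,p)\geq C(L,p_L)$ for $w$ near $\hat w_{p_L}$.
\end{proof}

Non-uniqueness carries over to the setting of train control.
\begin{proposition}
\label{prop:rest}
For a folded hill with $r_0\geq0$, there is a road with resistances in $\{r_0,r_1,r_2\}$ and no speed limits on which problem~\eqref{eq:deadline}, with $\winit=\wfin=0$ and a suitable $\bar T$, has two distinct solutions with time $\bar T$.
\end{proposition}
\begin{proof}
Join a long section with resistance $r_0$, two copies of the road of Proposition~\ref{prop:fold}(i), and another long section with resistance $r_0$.
We minimize $I$ on each of the four parts, leaving the speeds at the joints free.
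On the first part it is pointwise optimal to reach $w_c$ at full traction and then hold it.

On the last part a minimizer $w$ exists, as in Lemma~\ref{lem:lattice}. Its cost is bounded independently of the length, since one can hold $w_c$ and then brake.
Suppose that $w<w_c$ throughout. If $f>0$ on a set of positive measure, take $\delta$ as in the proof of Lemma~\ref{lem:low}. For small $\theta$, the profile $\Pu(w+\theta\delta)$ is at most $w_c$, ends at rest and is cheaper than $w$.
So $f\leq0$ a.e., which gives $w'\leq-\gamma w$. This contradicts the bound on the cost if the section is long enough.
Therefore $w$ takes the value $w_c$, and we can replace it by the constant $w_c$ before that point.

All four parts now have minimizers equal to $w_c$ at the joints, and every concatenation of them minimizes $J$.
Use the faster profile on one hill and the slower on the other. The two possible orders have the same time $\bar T$, and both solve~\eqref{eq:deadline}.
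\end{proof}

\section{Loss of hidden convexity for all other traction curves}
\label{sec:rigid}
As $L_2\to\infty$, we have $e(u)\to w_2$ and $H(u)\to\psi(w_2)$. So~\eqref{eq:Q} converges to
\begin{equation}
\label{eq:Qinf}
Q_\infty(u)=\psi(u)+\left(\psi(w_2)-\psi(u)\right)\frac{r_1-a(u)}{r_2-a(u)}
=\psi(w_2)+(r_1-r_2)\frac{\psi(w_2)-\psi(u)}{a(w_2)-a(u)}.
\end{equation}
Let $\Lambda_\infty$ be the corresponding limit of $\Lambda$. Since~\eqref{eq:fold} is a strict inequality, it suffices to verify it for $\Lambda_\infty$ and then take $L_2$ large.

For small $\kappa$ and $\gamma$, the last fraction in~\eqref{eq:Qinf} is close to
\[
N(u)=\frac{\tau(w_2)-\tau(u)}{\varphi(w_2)-\varphi(u)}.
\]
This is constant precisely when $\varphi$ is an affine function of $\tau$, which is the origin of~\eqref{eq:affine}.
If $N$ varies in either direction, we can order the two slopes so that the variation folds the hill.

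\begin{lemma}
\label{lem:choice}
If~\eqref{eq:affine} fails, there are speeds $\wl\leq w_1,w_2<u_1<u_2$ such that $\varphi(w_1),\varphi(w_2)>\varphi(u_1)$ and
\[
\left(\varphi(w_1)-\varphi(w_2)\right)\left(N(u_2)-N(u_1)\right)>0.
\]
\end{lemma}
\begin{proof}
Since $\varphi$ is not constant on $[\wl,\infty)$, the set $\{\varphi<\varphi(\wl)\}$ is an interval $(u_0,\infty)$ with $u_0\geq\wl$. Consider $N$ on this interval, with $w_2=\wl$.
If $N(u_2)<N(u_1)$ for some $u_1<u_2$, choose $w_1$ with $\varphi(u_1)<\varphi(w_1)<\varphi(\wl)$, and we are done.

Otherwise $N$ is nondecreasing, and hence bounded near $u_0$. Its denominator vanishes at $u_0$, so $u_0=\wl$.
If $N$ were constant, $\varphi$ would be affine in $\tau$ on $[\wl,\infty)$, with nonnegative coefficients because it is positive and nonincreasing.
Thus $N(u_1)<N(u_2)$ for some $\wl<u_1<u_2$. This inequality persists when we move $w_2$ slightly above $\wl$, and we then take $w_1=\wl$.
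\end{proof}

To cover every value of $\eta$, we use the following condition. It holds for curves that decay like $1/v$ or $1/v^2$, where $v=\sqrt w$:
\begin{equation}
\label{eq:tail}
\liminf_{w\to\infty}w\varphi(w)>0,\qquad\lim_{w\to\infty}\frac{\varphi(w+d)}{\varphi(w)}=1\quad\text{for every } d>0.
\end{equation}

\begin{proposition}
\label{prop:general}
If~\eqref{eq:affine} fails, then for every sufficiently small $\gamma$ there is a folded hill with $w_1,w_2\geq\wl$, $r_0=-B/2$ and $\eta=1$.
If in addition~\eqref{eq:tail} holds, we can take $r_0=0$ and any $\eta$.
\end{proposition}
\begin{proof}
In both cases the function $q=\varphi-r_0$ satisfies~\eqref{eq:tail}. Take the speeds of Lemma~\ref{lem:choice}, and regard $\kappa$ and $\gamma$ as independent parameters, with $\lambda=\kappa/\gamma$.
For fixed $\kappa$ with $w_c>u_2$, the formulas for $D$, $Q_\infty(u_i)$ and $\Lambda_\infty(u_i)$ make sense at $\gamma=0$, with $w_0=\infty$, and are continuous as $\gamma\downarrow0$.
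It is thus enough to prove $\Lambda_\infty(u_1)<\Lambda_\infty(u_2)$ for $\gamma=0$ and some $\kappa>0$.

Let $\gamma=0$ and $\kappa\to0$, and put $p_i=D^{-1}(Q_\infty(u_i))$.
We have $p_i\geq w_c\to\infty$, $\psi\to\tau$ pointwise, and $D=q(w_1)\psi/q$. By~\eqref{eq:Qinf}, the values $D(p_i)$ stay bounded, and
\begin{equation}
\label{eq:gap}
D(p_2)-D(p_1)\longrightarrow\left(\varphi(w_1)-\varphi(w_2)\right)\left(N(u_2)-N(u_1)\right)>0.
\end{equation}
We claim that $p_2-p_1\to\infty$. Suppose instead that $p_2\leq p_1+d$ along a sequence. Since $\psi'\leq\kappa$,
\[
D(p_2)\leq D(p_1+d)\leq\left(D(p_1)+q(w_1)\frac{\kappa d}{q(p_1)}\right)\frac{q(p_1)}{q(p_1+d)}.
\]
The last ratio tends to $1$. Moreover, $\kappa p_1\leq\psi(p_1)+\frac32\tau(w_c)$, so
\[
\frac{\kappa}{q(p_1)}\leq\frac{D(p_1)}{q(w_1)\,p_1}+\frac{3\tau(w_c)}{2p_1q(p_1)}\longrightarrow0.
\]
This contradicts~\eqref{eq:gap} and proves the claim. Finally,
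\[
\Lambda_\infty(u_2)-\Lambda_\infty(u_1)\geq\frac{p_2-p_1}{\varphi(w_1)}-\int_{u_1}^{u_2}\frac{dw}{\varphi(w_1)-\varphi(w)},
\]
which is positive for small $\kappa$.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix a traction curve $\varphi$, a braking bound $B$ and a crawl speed $\wl$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $\varphi(w)=A+P/\sqrt w$ on $[\wl,\infty)$ for some $A,P\geq0$;
\item[(b)] problem~\eqref{eq:prob} has a unique solution for every admissible instance;
\item[(c)] every local minimizer of~\eqref{eq:prob} is global for every admissible instance;
\item[(d)] $E^\star$ is convex for every admissible instance.
\end{itemize}
If they hold, then~\eqref{eq:prob} has the same solution and value as the convex problem~\eqref{eq:convex}.
Otherwise, for every sufficiently small $\gamma$, each of (b), (c) and (d) fails on a road with four sections and no speed limits.
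\end{theorem}
\begin{proof}
If (a) holds, apply Propositions~\ref{prop:convex} and~\ref{prop:pareto}. If it fails, apply Propositions~\ref{prop:general} and~\ref{prop:fold}.
\end{proof}

For the standard vehicle we can give an explicit range of drag coefficients.
Choose the units of speed and length so that $\bar w=g\mu=1$.
Then $\varphi(w)=\min\{1,\tau(w)\}$, and $\gamma$ is the ratio of the drag at the critical speed to the maximum force.

\begin{proposition}
\label{prop:standard}
For the standard vehicle with $0<\gamma\leq1/20$ and any $\eta$, there is a folded hill with $0=r_0<r_1<r_2<1$.
\end{proposition}
\begin{proof}
Take $r_0=0$. Since $a(4)=\frac12-4\gamma>0$, we have $w_0>4$. We first find $1<w_1<w_c<4$ such that
\begin{equation}
\label{eq:test}
\left(D(4)-\psi(w_1)\right)|a'(w_1)|>(r_1-a(4))\,D'(4).
\end{equation}
As $w_1,w_c\downarrow1$, we have
\[
\psi(w_1)\to0,\quad\psi(4)\to1,\quad\psi'(4)\to\tfrac7{16},\quad|a'(w_1)|\to\tfrac12+\gamma,\quad r_1-a(4)\to\tfrac12+3\gamma.
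\]
Dividing by $D(4)$ and using $D'/D=\psi'/\psi+|a'|/a$, we see that the limit of~\eqref{eq:test} is
\[
\frac12+\gamma>\left(\frac12+3\gamma\right)\left(\frac7{16}+\frac{1+16\gamma}{8-64\gamma}\right).
\]
This reads $\frac12>\frac9{32}$ at $\gamma=0$, and $\frac{176}{320}>\frac{169}{320}$ at $\gamma=\frac1{20}$.
The right side is a product of positive, increasing, convex functions of $\gamma$. It is therefore convex, and the inequality holds on the whole interval. We fix $w_1$ and $w_c$ satisfying~\eqref{eq:test}.

Now let $u$ be slightly above $w_1$. For $w_2=1$, the value $Q_\infty(u)$ is close to $\psi(w_1)<D(4)$, whereas $Q_\infty(u)\to\infty$ as $w_2\to0$.
Hence there is $w_2\in(0,1)$, depending on $u$, with $Q_\infty(u)=D(4)$.
Put $\rho=(r_1-a(u))/(r_2-a(u))$. Differentiating~\eqref{eq:Qinf} with $w_2$ held fixed gives
\[
(r_1-a(u))\,Q_\infty'(u)=(1-\rho)\Big((r_1-a(u))\psi'(u)+\left(D(4)-\psi(u)\right)|a'(u)|\Big).
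\]
Since $r_2-a(u)\geq a(1)-a(w_1)>0$, we have $\rho\to0$ as $u\downarrow w_1$. So this expression tends to the left side of~\eqref{eq:test}. For $u$ close to $w_1$ we obtain
\[
\Lambda_\infty'(u)=\frac{Q_\infty'(u)}{(r_1-a(4))D'(4)}-\frac1{r_1-a(u)}>0,
\]
which gives~\eqref{eq:fold}. Finally, $0<r_1<r_2=1-\gamma w_2<1$.
\end{proof}

\section{NP-hardness of the problem with a deadline}
\label{sec:hard}
We call $\varphi$ \emph{piecewise rational} if finitely many rational breakpoints divide $[0,\infty)$ into intervals on each of which $v\mapsto\varphi(v^2)$ is a rational function with rational coefficients.
Fix such a curve, rational $B$ and $\gamma$, and a value of $\eta$.
The input of the \emph{decision problem} consists of piecewise constant $r$ and $\wmax$, the boundary speeds, and two bounds $\bar T$ and $\bar E$, all given by rational numbers. We take $\wmin=0$.
The question is whether some $w\in X$ has $T(w)\leq\bar T$ and $E(w)\leq\bar E$.

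Suppose that this vehicle has a folded hill with rational $r_0$.
Condition~\eqref{eq:fold} is open. By changing $\lambda$ slightly and increasing $w_1$, $w_2$ and $L_2$ slightly, we may assume that $\sqrt{w_c}$, $\lambda$, $r_1$, $r_2$ and $L_2$ are rational, and that $w_2$ is not a breakpoint of $\varphi$. We also take $L_3$ rational.

In this section the profiles $\hat w_p$ are indexed by their junction speed. We write $p(L,u)$, $C(L,u)$ and $\Theta(L,u)$ for the speed at the foot, the reduced cost and the travel time.
The letters $k$ and $K$ denote positive constants that depend only on the fixed vehicle and hill, and that may change from line to line.
The next lemma shows that a speed limit turns the hill into a choice between two equally good profiles, with an adjustable difference in travel time.

\begin{lemma}
\label{lem:family}
There are a rational $L_0$, a compact interval $\mathcal L$ with rational endpoints, and Lipschitz functions $u^-<u^+<w_c$ on $\mathcal L$, such that $w_c<p(L,u^\pm)<U$ and:
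\begin{itemize}
\item[(i)] $C(L,u^-)=C(L,u^+)$, and every profile $\hat w_p$ with junction speed $u\leq u^+$ satisfies
\[
C(L,u)\geq C(L,u^+)+k\min\{|u-u^-|,|u-u^+|\}^2;
\]
\item[(ii)] the positive Lipschitz function $\Delta(L)=\Theta(L,u^-)-\Theta(L,u^+)$ takes different values at the endpoints of $\mathcal L$;
\item[(iii)] for rational $L\in\mathcal L$, the values of $p$, $C$ and $\Theta$ at $(L,u^\pm)$ can be approximated in time polynomial in the size of $L$ and in the number of required digits.
\end{itemize}
\end{lemma}
\begin{proof}
Call a continuous function piecewise analytic if it extends analytically from each of finitely many closed subintervals covering its domain.
Near $w_2$, the function $V$ is analytic by analytic dependence on initial data. So $Q$ and $\Lambda$ are defined there, and Lemma~\ref{lem:der} holds at $u=w_2$ as well.
Together with~\eqref{eq:V} and~\eqref{eq:Q}, this shows that $Q$ is piecewise analytic on $[w_1,u_2]$.
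So is $D^{-1}\circ Q$, because $Q>0$ and the one-sided derivatives of $D$ are positive on $(w_c,w_0)$.
It follows that $\Lambda$ is piecewise analytic away from $w_1$, and that $\Lambda'(u)\to-\infty$ as $u\downarrow w_1$.

By~\eqref{eq:fold}, $\Lambda$ increases somewhere. Looking at the first place where it does, we find $w_1<b_1\leq b_2<b_3\leq u_2$ and a value $\Lambda_0$ such that $\Lambda$ is:
\begin{itemize}
\item nonincreasing and greater than $\Lambda_0$ on $(w_1,b_1)$, with $\Lambda'<0$ just to the left of $b_1$;
\item equal to $\Lambda_0$ on $[b_1,b_2]$;
\item strictly increasing on $[b_2,b_3]$.
\end{itemize}
Choose a rational $L_0$ so large that $U>D^{-1}(Q(b_2))$. Take $b_3$ close to $b_2$, so that $w_c<p(L,u)<U$ for $L$ near $\Lambda_0$ and $u$ near $[b_1,b_3]$.

Let $L=\Lambda_0+h$ with $h>0$ small. The equation $\Lambda(u)=L$ has one solution $u^-<b_1$ and one solution $b\in(b_2,b_3)$.
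By Lemma~\ref{lem:der}, $C(L,\cdot)$ strictly decreases up to $u^-$, strictly increases on $[u^-,b]$, and strictly decreases on $[b,b_3]$.
For $h=0$ it is constant on $[b_1,b_2]$ and strictly decreasing on $[b_2,b_3]$.
Hence, for small $h$, there is a unique $u^+\in(b,b_3)$ with $C(L,u^+)=C(L,u^-)$. As $h\downarrow0$, we have $u^-\to b_1$ and $u^+\to b_2$. Neither limit is attained, so $u^\pm\neq w_2$ for small $h$.
Since $\Lambda'(u^-)<0$ and $\partial_uC(L,u^+)<0$, the functions $u^\pm$ are continuously differentiable in $L$, and the growth estimate in (i) holds locally uniformly in $L$.

We now show that $\Delta$ is not constant. As $h\downarrow0$, it tends to $\Delta_0=\Theta(\Lambda_0,b_1)-\Theta(\Lambda_0,b_2)$.
If $b_1=b_2$, then $\Delta>0=\Delta_0$. If $b_1<b_2$, we use that $\partial_uC$ lies between two positive constant multiples of $L-\Lambda(u)$, and that $\Lambda$ is locally Lipschitz. This gives
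\[
kh\leq C(L,b_2)-C(L,u^-)=C(L,b_2)-C(L,u^+)\leq K(u^+-b_2)^2.
\]
The function $\Theta$ is Lipschitz. It satisfies $\partial_u\Theta\leq-k$, because raising $u$ raises the profile at least as much on the whole first slope and lowers it nowhere.
Therefore $\Delta\geq\Delta_0+k\sqrt h-Kh>\Delta_0$ for small $h$.
In both cases there is a point near which $\Delta$ is not constant. A short interval $\mathcal L$ near that point satisfies (i) and (ii).

For (iii), note that $\Theta$ is $\tau(w_c)$ times the length of the road, plus the expression for $C$ with $\tau-\tau(w_c)$ in place of $\psi$.
In the variable $v=\sqrt w$, the integrals in~\eqref{eq:V}, in~\eqref{eq:C} and in the definition of $\Lambda$ have fixed piecewise rational integrands, with no poles on the compact ranges involved.
Their primitives are fixed combinations of rational functions, logarithms and arctangents with algebraic constants, which can be evaluated in polynomial time~\cite{brent}.
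If $\mathcal L$ is short enough, each of $e$, $p$, $D^{-1}$, $u^-$ and $u^+$ solves a scalar equation whose slope is bounded away from zero and infinity on a fixed interval. A fixed number of nested bisections computes them.
\end{proof}

\begin{theorem}
\label{thm:hard}
The decision problem is NP-hard for each of the following fixed vehicles:
\begin{itemize}
\item[(a)] any piecewise rational $\varphi$ that violates~\eqref{eq:affine}, with any sufficiently small rational $\gamma$, on roads satisfying Assumption~\ref{ass:crawl}. Here $\eta=1$, or $\eta$ is arbitrary if~\eqref{eq:tail} holds;
\item[(b)] the standard vehicle $\varphi=\min\{1,\tau\}$, with any rational $\gamma\in(0,1/20]$ and any $\eta$, on roads with $0\leq r<1$.
\end{itemize}
In both cases it suffices to use three fixed values of $r$.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:general} and~\ref{prop:standard} supply a folded hill, so Lemma~\ref{lem:family} applies.
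We reduce from the following NP-complete version of \textsc{Partition}~\cite[SP12]{gj}. Given positive integers $m_1,\dots,m_n$, with $n$ even and sum $2W$, decide whether some set $\mathcal S$ of $n/2$ indices has $\sum_{j\in\mathcal S}m_j=W$.

Fix rationals $0<\varepsilon_0\leq\Delta_*$ such that $[\Delta_*,\Delta_*+\varepsilon_0]$ lies strictly between the values of $\Delta$ at the endpoints of $\mathcal L$.
Put $\varepsilon=\varepsilon_0/(2W)$ and $\Delta_j=\Delta_*+\varepsilon m_j$. For any set $\mathcal S$ of indices,
\begin{equation}
\label{eq:sum}
\sum_{j\in\mathcal S}\Delta_j-\frac12\sum_{j=1}^n\Delta_j
=\Delta_*\left(|\mathcal S|-\frac n2\right)+\varepsilon\Big(\sum_{j\in\mathcal S}m_j-W\Big).
\end{equation}
The last term is at most $\Delta_*/2$ in absolute value. So~\eqref{eq:sum} vanishes if $\mathcal S$ is a solution, and has absolute value at least $\varepsilon$ otherwise.

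\emph{Construction.} Let $\delta$ and $\zeta$ be small positive rationals, to be chosen at the end.
By bisection, find rational $\ell_j\in\mathcal L$ with $|\Delta(\ell_j)-\Delta_j|\leq\delta$. Let $p_j$, $C_j$ and $\Theta_j$ be the values of $p$, $C$ and $\Theta$ at $(\ell_j,u^+(\ell_j))$.
Block $j$ is the road of Section~\ref{sec:hill} with $L=\ell_j$ and a constant rational speed limit $U_j\in[p_j-\delta,p_j]$.
We concatenate the $n$ blocks and set $\winit=\wfin=w_c$.
Let $J^\circ$ be $\sum_jC_j$ plus the constant $J-I$ of this road, and put
\[
T^\circ=\sum_j\left(\Theta_j+\tfrac12\Delta_j\right),\qquad E^\circ=(J^\circ-T^\circ)/\lambda.
\]
Choose rationals $\bar T\in[T^\circ+\zeta,T^\circ+2\zeta]$ and $\bar E\in[E^\circ+\zeta,E^\circ+2\zeta]$.

\emph{From a partition to a profile.} Given a solution $\mathcal S$, use the profile with junction speed $u^-(\ell_j)$ on the blocks $j\in\mathcal S$, and $\hat w_{U_j}$ on the others.
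The result is feasible, and its time and energy are within $Kn\delta$ of $T^\circ$ and $E^\circ$. It meets both bounds if $Kn\delta\leq\zeta$.

\emph{From a profile to a partition.} Let $w\in X$ meet both bounds.
On block $j$, Lemma~\ref{lem:dom} gives a profile $\hat w$ between $w$ and $w_c$, with junction speed $u\leq u^+(\ell_j)$.
By Lemma~\ref{lem:family}(i), the reduced cost of $w$ on this block is $C_j+x_j$ with $x_j\geq0$.
Thus $T(w)+\lambda E(w)=J^\circ+\sum_jx_j$, and the two bounds imply
\[
\sum_jx_j\leq K\zeta,\qquad|T(w)-T^\circ|\leq K\zeta.
\]
The number $x_j$ bounds both $C(\ell_j,u)-C_j$ and $\int(\psi(w)-\psi(\hat w))$ over the block.
By the first bound and Lemma~\ref{lem:family}(i), the time of $\hat w$ is within $K\sqrt{x_j}+\delta$ of $\Theta_j$ or of $\Theta_j+\Delta_j$.

To use the second bound, write $\psi$ as a function of $t=\tau(w)$. Up to a constant it equals $t+\kappa t^{-2}$, whose second derivative is positive and bounded away from zero on bounded sets.
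The value $\tau(\hat w)$ lies in a fixed compact set, between the minimum point $\tau(w_c)$ and $\tau(w)$. Hence, pointwise,
\[
\psi(w)-\psi(\hat w)\geq k\min\{d,d^2\},\qquad d=|\tau(w)-\tau(\hat w)|.
\]
The blocks have bounded length. By the Cauchy--Schwarz inequality, the times of $w$ and $\hat w$ on block $j$ differ by at most $K(x_j+\sqrt{x_j})$.
Summing over the blocks, we find a set $\mathcal S$ for which~\eqref{eq:sum} has absolute value at most $Kn(\sqrt\zeta+\delta)$. If this is less than $\varepsilon$, then $\mathcal S$ is a solution.

Both requirements are met by $\zeta=(\varepsilon/(K'n))^2$ and $\delta=\zeta/(K'n)$, with a large integer constant $K'$.
Only polynomially many digits are needed, so the reduction takes polynomial time by Lemma~\ref{lem:family}(iii).
\end{proof}

\section{Conclusions}
\label{sec:concl}
The hidden convexity found in~\cite{hidden} is a rigid property.
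It survives any change of the traction curve at speeds that the vehicle can hold on the whole road.
Above those speeds, it holds for all roads and drag coefficients only when the maximum force is an affine function of the time spent per unit length.
Every other curve loses uniqueness, global optimality of local minimizers and convexity of the energy--time curve. For piecewise rational curves, the problem with a deadline also becomes NP-hard.

These are worst-case statements about the continuous model. Our hills are long, and the one for the standard vehicle has a slope close to the adhesion limit. We do not claim that such roads are typical.
The hardness is proved in the weak sense, and for problem~\eqref{eq:deadline} only.
Finally, Theorem~\ref{thm:main} lets the drag coefficient vary. For one prescribed drag coefficient, a folded hill is sufficient for non-uniqueness, but we do not know whether it is necessary.

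\end{document}
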